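\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{notn}[thm]{Notation}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\makeatletter
\let\c@equation\c@thm
\makeatother
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tq}{\tilde q}

\title[The Median Eigenvalue of the Watts-Strogatz Random Graph]{The Median Eigenvalue and the Cauchy Correction of the Watts-Strogatz Random Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
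This paper locates the median adjacency eigenvalue of the Watts-Strogatz random graph with $n$ vertices, mean degree $k$, and rewiring probability $p$. If $k\to\infty$ and $k=o(n^{2/5})$, then the median is $p-1+o(1)$ in probability, however $p$ depends on $n$. We deduce this from two results. Put $\sigma^2=kp(2-p)$. If $k\le\sqrt n$, $pk\to\infty$, and $pk=o(n^{2/5})$, then the eigenvalue distribution is within $o(1/\sigma)$, in Kolmogorov distance, of the semicircle law of variance $\sigma^2$ convolved with the Cauchy law of center $p-1$ and scale $2(1-p)/\pi$. This determines the eigenvalue at each fixed quantile up to $o(1)$. If instead $k\to\infty$, $k=o(n)$, and $pk\to c<\infty$, then the eigenvalue distribution has a limit depending only on $c$, as Meunier and O'Rourke conjectured. The limit is symmetric about $-1$ and has no mean.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

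The small-world graph of Watts and Strogatz \cite{WS} is a ring lattice in which some edges have been redirected at random. We follow the version of the construction used by Nakkirt \cite{Na}.

\noindent\textbf{Define:}
\begin{enumerate}
\item The vertex set is $\mathbb Z/n\mathbb Z$. Two distinct vertices are \emph{close} if their distance on the circle is at most $h=k/2$, and \emph{far} otherwise.
\item A \emph{slot} is a pair $s=(i,d)$ with $i$ a vertex and $1\le d\le h$. We write $j_s=i+d$.
\end{enumerate}
\textbf{Required:}
\begin{enumerate}
\item An even $k\ge2$, an integer $n\ge2k+2$, and $p\in[0,1]$.
\item The ring lattice, whose edges are all the close pairs.
\end{enumerate}
\textbf{Algorithm:} Visit the slots $s=(i,d)$ in lexicographic order.
\begin{itemize}
\item With probability $1-p$, do nothing.
\item Otherwise, pick a uniform vertex $t$ among those that are far from $i$ and not currently adjacent to $i$, and move the edge $\{i,j_s\}$ to $\{i,t\}$. If there is no such vertex, do nothing.
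\end{itemize}

\begin{defn}
The output is the random graph $SW(n,k,p)$, and $A_n$ is its adjacency matrix.
\end{defn}

\begin{rem}
In \cite{MO}, the vertex $t$ may be any non-neighbor of $i$ other than $i$ itself. All our results hold for both versions (see Lemma \ref{coupling}).
\end{rem}

The eigenvalues of $A_n$ have mean $0$ and variance $k$. Nakkirt \cite{Na} proved that, for fixed $k$ and $p$, their expected third moment tends to $\frac34k(k-2)(1-p)^3$. A distribution skewed in this way should have its median below its mean, and we ask by how much. The usual rule of thumb, minus the third moment divided by six times the variance, predicts $-(k-2)(1-p)^3/8$. We show that for $1\ll k\ll n^{2/5}$ the answer is $-(1-p)$, with no dependence on $k$.

The spectrum was studied numerically in \cite{FDBV} and heuristically in \cite{RG}, and the local limit for fixed $k$ was found in \cite{AIS}. The closest result is that of Meunier and O'Rourke \cite{MO}. They prove the semicircle law for $A_n/\sqrt{kp(2-p)}$ when $pk\to\infty$ and $k=o(n)$, which places the median in a window of width $o(\sqrt{pk})$. They conjecture that a limit also exists when $pk\to c\in(0,\infty)$, $k\to\infty$, and $k=o(n)$. We prove that conjecture, and in the range $k=o(n^{2/5})$ we find the term that follows the semicircle law. For Erd\H os-R\'enyi graphs the first correction has the order of the inverse mean degree \cite{EM}. Here, for fixed $p\in(0,1)$, it has the larger order $k^{-1/2}$. Median eigenvalues of general graphs are studied in \cite{Mo}.

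The mechanism is that the eigenvalues of a wide ring lattice have symmetric tails of Cauchy type, and the rewiring adds a semicircular noise to them. It is classical that free and ordinary convolution with a Cauchy law agree \cite{BV}; compare Lloyd's model \cite{Ll}. The work lies in justifying this picture at the scale of one unit of the spectrum, with dependent edges and a degree that may grow arbitrarily slowly. The theorems are stated at the end of Section \ref{method}.

\section{The Eigenvalue Distribution}

\begin{defn}
Let $Z$ be a real symmetric $n\times n$ matrix with eigenvalues $\lambda_1(Z)\le\dots\le\lambda_n(Z)$. Its eigenvalue distribution is $\mu_Z=\frac1n\sum_l\delta_{\lambda_l(Z)}$, with distribution function $F_Z$. Its \emph{median eigenvalue} is $\lambda_{\lceil n/2\rceil}(Z)$.
\end{defn}

\begin{notn}
We put
\[
q=1-p,\qquad N=n-k-1,\qquad \sigma^2=kp(2-p),\qquad \tau=\tfrac1n\Tr,
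\]
so that $pk\le\sigma^2\le\min(2pk,k)$. The ring lattice has adjacency matrix $R$, and $D=R+I$. The coordinate vectors are $e_a$, and $J$ is the all-ones matrix. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_r$ is the $L^r$ norm of a random variable. The constants $C$ may change from line to line.
\end{notn}

\begin{notn}
Let $\mathbf S$ have the semicircle density $\rho(u)=\frac1{2\pi}\sqrt{(4-u^2)_+}$, with distribution function $F_{\rm sc}$. Let $\mathbf C$ be an independent variable with density $1/(\pi(1+u^2))$. Let $\nu$ be the law of $\sin\vartheta_1/\sin\vartheta_2$, where $\vartheta_1,\vartheta_2$ are independent and uniform on $[0,2\pi]$.
\end{notn}

We often use the following consequence of Weyl's inequalities.

\begin{prop}\label{weyl}
If $Z-Z'$ is the sum of a symmetric matrix of norm at most $\varepsilon$ and a symmetric matrix of rank at most $l$, then $F_{Z'}(x)\le F_Z(x+\varepsilon)+l/n$ for all $x$.
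\end{prop}

\section{The Method of Resolvents}\label{method}

Moments are dominated by a few large eigenvalues, so we work with the Stieltjes transform $g(z)=\int(\lambda-z)^{-1}d\mu(\lambda)$ of a probability measure $\mu$, where $z=x+\ii y$ and $y>0$. The transform $m_{\rm sc}$ of $\mathbf S$ solves $m_{\rm sc}^2+zm_{\rm sc}+1=0$. It is bounded by $1$ and uniformly continuous on the closed upper half-plane. Adding $\gamma\mathbf C$, with $\gamma\ge0$, to an independent variable replaces $z$ by $z+\ii\gamma$ in its transform.

We need two standard inequalities. The first is a form of Pleijel's formula \cite{Pl}. If $\mu,\mu'$ have transforms $g,m$, then for all real $x$ and $\eta>0$,
\begin{multline}\label{pleijel}
|\mu((x,\infty))-\mu'((x,\infty))|\le C\int_\eta^\infty|g-m|(x+\ii y)\,dy\\
+C\eta\,|g-m|(x+\ii\eta)+C\eta\im m(x+\ii\eta).
\end{multline}
To see this, integrate the relation
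\[
\mathbf 1_{u>0}=\frac12+\frac1\pi\arctan u+\frac{u}{\pi(1+u^2)}+O\Big(\frac1{1+u^2}\Big),\qquad u=\frac{\lambda-x}\eta,
\]
against each measure. Against $\mu$, the functions $\arctan u$, $u/(1+u^2)$, and $1/(1+u^2)$ give $\int_\eta^\infty\re g(x+\ii y)\,dy$, $\eta\re g(x+\ii\eta)$, and $\eta\im g(x+\ii\eta)$.

The second is the moment form of the Efron-Stein inequality \cite[Theorem 2]{BBLM}. Let $U$ be a bounded function of finitely many independent variables. Let $U_s'$ be its value when the variable with index $s$ is replaced by an independent copy, and let $\E'$ average over the copies. Then for $r\ge2$,
\begin{equation}\label{ES}
\|U-\E U\|_r\le C_r\|V^{1/2}\|_r,\qquad V=\sum_s\E'|U-U_s'|^2.
\end{equation}

We can now state the results. In limits, $n\to\infty$ and both $k$ and $p$ may depend on $n$. The symbol $o_\PP(1)$ denotes a quantity tending to $0$ in probability.

\begin{thm}\label{median}
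If $k\to\infty$ and $k=o(n^{2/5})$, then for every sequence $p\in[0,1]$,
\[
\lambda_{\lceil n/2\rceil}(A_n)=p-1+o_\PP(1).
\]
\end{thm}

\begin{thm}\label{cauchy}
Let $\Phi$ be the distribution function of $\sigma\mathbf S-q+\frac{2q}\pi\mathbf C$. There are absolute constants $C,\delta>0$ such that, whenever $k\le\sqrt n$ and $\sigma\ge1$,
\[
\E\sup_x|F_{A_n}(x)-\Phi(x)|\le C\Big(\sigma^{-1-\delta}+\frac{\sigma^4}n\Big).
\]
\end{thm}

\begin{cor}\label{explicit}
Suppose that $k\le\sqrt n$, $pk\to\infty$, and $pk=o(n^{2/5})$.
\begin{enumerate}
\item The distance to the semicircle law satisfies
\[
\sigma\sup_u|F_{A_n}(\sigma u)-F_{\rm sc}(u)|=\frac{\sqrt{\pi^2+4}}{\pi^2}(1-p)+o_\PP(1).
\]
\item The numbers of eigenvalues above $2\sigma$ and below $-2\sigma$ are both
\[
\Big(\frac{2(1-p)}{\pi^2}+o_\PP(1)\Big)\frac n\sigma.
\]
\item For fixed $\theta\in(-\frac\pi2,\frac\pi2)$ and $\alpha=F_{\rm sc}(2\sin\theta)$,
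\[
\lambda_{\lceil\alpha n\rceil}(A_n)=2\sigma\sin\theta-(1-p)+\frac{2(1-p)}\pi\tan\theta+o_\PP(1).
\]
\end{enumerate}
\end{cor}

\begin{thm}\label{critical}
For each $c\in[0,\infty)$ there is a probability measure $\nu_c$ such that $\mu_{A_n}\to\nu_c$ weakly in probability whenever $k\to\infty$, $k=o(n)$, and $pk\to c$. Moreover:
\begin{enumerate}
\item $\nu_c$ is symmetric about $-1$, and $-1$ belongs to its support;
\item $t\,\nu_c((t,\infty))\to2/\pi^2$ as $t\to\infty$;
\item $\nu_0$ is $\nu$ shifted by $-1$;
\item for $c\ge1$, the Kolmogorov distance from $\nu_c$ to the law of $\sqrt{2c}\,\mathbf S-1+\frac2\pi\mathbf C$ is at most $Cc^{-(1+\delta)/2}$.
\end{enumerate}
\end{thm}

\begin{rem}
For $c>0$, Theorem \ref{critical} proves \cite[Conjecture 5]{MO}, and part (4) proves the accompanying conjecture that the rescaled limit becomes semicircular as $c\to\infty$. Part (3) disagrees with Proposition 4 in the version of \cite{MO} that we consulted, which asserts that $\mu_{A_n/\sqrt{pk}}\to\delta_0$ when $pk\to0$. Since $\nu_0$ has no atoms, under that scaling the mass escapes to infinity.
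\end{rem}

\begin{rem}
The condition $k\to\infty$ in Theorem \ref{median} cannot be dropped, as the cycle ($k=2$, $p=0$) shows. The exponent $2/5$ comes from Lemma \ref{coupling}, and we do not claim that it is optimal.
\end{rem}

\section{The Independent Model}

We first make the slots independent. The removed edge and the added edge of a single slot remain dependent.

\begin{notn}
For each slot $s=(i,d)$, let $\xi_s$ be Bernoulli with mean $p$, and let $t_s$ be uniform on the $N$ vertices far from $i$. All these variables are independent. A slot is \emph{active} if $\xi_s=1$, and it \emph{contains} the vertices $i,j_s,t_s$. Put
\[
v_s=\xi_s(e_{t_s}-e_{j_s}),\qquad X_s=e_iv_s^T+v_se_i^T,\qquad X=\sum_sX_s,\qquad\tilde A=R+X.
\]
\end{notn}

\begin{lem}\label{coupling}
For either version of the algorithm, there is a coupling with $\E\operatorname{rank}(A_n-\tilde A)\le4(pk)^2$.
\end{lem}

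\begin{proof}
Use $\xi_s$ to decide whether slot $s=(i,d)$ is rewired. Given the past, couple the true target optimally with $t_s$. Call an active slot a failure if its true target differs from $t_s$ or does not exist.

Let $N_i$ be the total number of edges ever added or removed at $i$. The set of allowed targets and the set of vertices far from $i$ differ in at most $N_i$ elements. Hence slot $s$ fails with probability at most $p\,\E N_i/N$. Since $\sum_i\E N_i\le4phn$ and $N\ge n/2$, the expected number of failures is at most $4(ph)^2n/N\le2(pk)^2$. Each failure contributes rank at most $2$.
\end{proof}

Resampling all slots of one vertex changes $\tilde A$ by a matrix of rank at most $2$. Proposition \ref{weyl} and McDiarmid's bounded differences inequality therefore give
\begin{equation}\label{conc}
\PP\big(|F_{\tilde A}(x)-\E F_{\tilde A}(x)|>t\big)\le2e^{-nt^2/2}.
\end{equation}

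Next, $\E X=-pR+\frac{pk}N(J-D)$. Put $\tq=q-pk/N\in[-1,1]$ and
\[
w_s=v_s-\E v_s,\qquad Y_s=e_iw_s^T+w_se_i^T,\qquad W=\sum_sY_s.
\]
Then $\|Y_s\|\le3$, and
\begin{equation}\label{H}
H:=\tq D+W=\tilde A+qI-\frac{pk}NJ.
\end{equation}
The law of $H$ is invariant under rotations of the ring.

\section{The Spectrum of the Ring Lattice}

\begin{lem}\label{ring}
The following hold.
\begin{enumerate}
\item $\mu_D(\{|x|>t\})\le2/t$ for all $t>0$.
\item The Kolmogorov distance from $\mu_D$ to $\nu$ is at most $C(1/k+k/n)$.
\item The function $\mathcal E_0(t)=\nu((-\infty,t])-\PP(\frac2\pi\mathbf C\le t)$ is odd, and $|\mathcal E_0(t)|\le C(1+|t|)^{-3}$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $K=k+1$. The eigenvalues of $D$ are $D_0=K$ and
\[
D_j=\frac{\sin(\pi Kj/n)}{\sin(\pi j/n)},\qquad -n/2<j\le n/2,\quad j\ne0.
\]
Since $|D_j|\le\min(K,n/(2|j|))$, at most $n/t+1$ of them exceed $t$ in absolute value, and none does if $t\ge K$. This gives (1).

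For (2), fix $t\ge0$ and put $f(v)=\PP(\sin\vartheta_1>v)$. Apart from $O(n/K)$ indices, the range $0<j\le n/2$ is the union of the blocks $2nb/K\le j<2n(b+1)/K$ with $0\le b<\lfloor K/4\rfloor$. In each block, the phase of the numerator of $D_j$ moves through one period in equal steps. So the number of $j$ in block $b$ with $D_j>t$ lies between
\[
\frac{2n}Kf\Big(t\sin\frac{2\pi(b+1)}K\Big)-1\quad\text{and}\quad\frac{2n}Kf\Big(t\sin\frac{2\pi b}K\Big)+1.
\]
These bounds form Riemann sums of a monotone function. Using $D_{-j}=D_j$, we obtain
\[
\mu_D((t,\infty))=\frac2\pi\int_0^{\pi/2}f(t\sin\vartheta)\,d\vartheta+O\Big(\frac1K+\frac Kn\Big).
\]
The main term is $\nu((t,\infty))$. The negative tail is treated in the same way.

For (3), both laws are symmetric and have no atoms. We have $f(v)=\frac1\pi\arccos v$ on $[0,1]$, so for $t\ge2$,
\[
\nu((t,\infty))=\frac2{\pi^2t}\int_0^1\frac{\arccos v}{\sqrt{1-v^2/t^2}}\,dv=\frac2{\pi^2t}+O(t^{-3}).
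\]
The tail $\frac1\pi\arctan\frac2{\pi t}$ of $\frac2\pi\mathbf C$ has the same expansion.
\end{proof}

From here through the proof of Theorem \ref{cauchy}, we assume that $k\le\sqrt n$ and that $\sigma$ exceeds a large constant, since that theorem is trivial for bounded $\sigma$. In particular $N\ge k\ge\sigma^2$ and $N\ge\sigma^4/2$.

\begin{lem}\label{ringres}
Let $\beta=\im\omega>0$ and $|\omega|\ge\sigma/2$. Put $M=(\tq D-\omega)^{-1}$ and $\gamma=2|\tq|/\pi$. Then
\[
\|(M+\omega^{-1})e_b\|\le\frac C{\sigma^{1/2}\beta},\qquad\Big|\tau M+\frac1{\omega+\ii\gamma}\Big|\le\frac C{\sigma^{3/2}\beta^{5/4}}.
\]
\end{lem}

\begin{proof}
Since $M$ is circulant,
\[
\|(M+\omega^{-1})e_b\|^2=\int\Big|\frac\lambda{\omega(\lambda-\omega)}\Big|^2d\mu_{\tq D}(\lambda).
\]
By Lemma \ref{ring}(1), the range $|\lambda|\le|\omega|/2$ contributes $O(|\omega|^{-3})$. The remaining range has mass at most $4/|\omega|$, and the integrand is at most $4/\beta^2$. This proves the first bound.

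Let $\mathcal E_1(t)=F_D(t)-\nu((-\infty,t])$. By Lemma \ref{ring} and $k\le\sqrt n$,
\[
|\mathcal E_1(t)|\le C\min(k^{-1},|t|^{-1})\le C\sigma^{-3/2}|t|^{-1/4}.
\]
Integration by parts gives
\[
\tau M+\frac1{\omega+\ii\gamma}=\int\big(\mathcal E_0(t)+\mathcal E_1(t)\big)\frac{\tq}{(\tq t-\omega)^2}\,dt.
\]
On $|t|\le|\omega|/2$, the term $\mathcal E_1$ contributes $O(\sigma^{-3/2}|\omega|^{-5/4})$. For the odd function $\mathcal E_0$, we may subtract $\tq/\omega^2$ from the kernel on this interval. The kernel then becomes $O(|t|/|\omega|^3)$, and the contribution is $O(|\omega|^{-3})$. On $|t|>|\omega|/2$ we have $|\mathcal E_0+\mathcal E_1|\le C\sigma^{-3/2}|\omega|^{-1/4}$, and the kernel has $L^1$ norm at most $\pi/\beta$. Since $|\omega|\ge\max(\beta,\sigma/2)$, the second bound follows.
\end{proof}

\section{The Computation of Fluctuations}

\begin{notn}
For $z=x+\ii y$, put
\[
G=(H-z)^{-1},\qquad g=\E\tau G=\E G_{aa},\qquad\kappa_a=(|H-z|^{-1})_{aa}.
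\]
\end{notn}

The spectral theorem gives
\begin{equation}\label{ward}
|G_{ab}|\le\sqrt{\kappa_a\kappa_b},\qquad\|Ge_a\|^2=\frac{\im G_{aa}}y\le\frac{\kappa_a}y,\qquad\kappa_a\le\frac1y,
\end{equation}
and
\begin{equation}\label{kappa}
\kappa_a=\frac2\pi\int_0^\infty\big\|G\big(x+\ii\sqrt{y^2+v^2}\big)e_a\big\|^2dv.
\end{equation}
Let $G',\kappa'$ belong to a real symmetric matrix $H+\Delta$. From $G'=G-G'\Delta G$ and \eqref{kappa},
\begin{equation}\label{compare}
\|G'e_a\|\le(1+\|\Delta\|/y)\|Ge_a\|,\qquad\kappa_a'\le(1+\|\Delta\|/y)^2\kappa_a.
\end{equation}
The same holds with the two matrices exchanged. This deterministic comparison will separate the resolvent from the random index $t_s$.

\begin{defn}
Let $B\ge1$. The point $z$ is \emph{$B$-good}, with constants $(C_r)$, if $y\ge1/B$ and $\|\kappa_a\|_r\le C_rB/\sigma$ for all $r\ge1$.
\end{defn}

\begin{notn}
At a $B$-good point, $U\lesssim U'$ means $|U|\le CB^{C_0}U'$ surely, and $U\prec t$ means $\|U\|_r\le C_r'B^{C_0}t$ for every $r$. The exponent $C_0$ is absolute, while $C$ and $C_r'$ may depend on the constants of goodness. By H\"older's inequality, bounds with $\prec$ can be multiplied. We put $\varphi=\min(1/\sigma,1/y)$, so that $\kappa_a\prec\varphi$.
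\end{notn}

The next lemma replaces a union bound over the vertices. Such a bound is unavailable because $n$ may be far larger than any power of $\sigma$.

\begin{lem}\label{transport}
Let $z$ be $B$-good. Let $\Xi_b\ge0$ satisfy $\Xi_b\prec t$, and suppose that the joint law of $(G,\Xi)$ is rotation invariant. Then $\sum_b|G_{ab}|^2\Xi_b\prec t\varphi/y$.
\end{lem}

\begin{proof}
Put $\Sigma_a=\sum_b|G_{ab}|^2$, so that $\Sigma_a\prec\varphi/y$. By the inequalities of H\"older and Cauchy-Schwarz,
\begin{align*}
\E\Big(\sum_b|G_{ab}|^2\Xi_b\Big)^r&\le\E\Big[\Sigma_a^{r-1}\sum_b|G_{ab}|^2\Xi_b^r\Big]\\
&\le\big(\E\Sigma_a^{2r-1}\big)^{1/2}\Big(\E\sum_b|G_{ab}|^2\Xi_b^{2r}\Big)^{1/2}.
\end{align*}
Averaging over $a$ shows that the last expectation equals $\E[\Sigma_0\Xi_0^{2r}]$. One more use of Cauchy-Schwarz finishes the proof.
\end{proof}

\begin{lem}\label{fluct}
Let $z$ be $B$-good. Then $G_{aa}-g\prec(\sigma y)^{-1}$. If $\ell$ is a deterministic probability vector with all entries at most $1/k$, then $\sum_a\ell_aG_{aa}-g\prec(\sigma y)^{-3/2}$.
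\end{lem}

\begin{proof}
Let $\ell$ be any probability vector, with largest entry $\ell_*$. Put $U=\sum_a\ell_aG_{aa}$ and $Q=G\operatorname{diag}(\ell)G$. Replace $(\xi_s,t_s)$ by an independent copy $(\xi_s',t_s')$. This changes $H$ by $\Delta=X_s'-X_s$, and
\[
U_s'-U=-\Tr(Q\Delta)+\Tr(Q\Delta G'\Delta).
\]
The matrix $\Delta$ has bounded entries and is supported on $T_s\times T_s$, where $T_s=\{i,j_s,t_s,t_s'\}$. It vanishes unless $\chi_s=\max(\xi_s,\xi_s')$ equals $1$.

\textbf{1. The first trace.} Let $N_*$ be the largest number of slots that share the same pair $(i,t_s)$. Then $\PP(N_*\ge l)\le n^2(h/N)^l\le n^{2-l/2}$, so $N_*\prec1$. Since
\[
|\Tr(Q\Delta)|\le2\big(|Q_{ij_s}|+|Q_{it_s}|+|Q_{it_s'}|\big),
\]
the first trace contributes at most $CN_*\|Q\|_{\rm HS}^2$ to $V$ in \eqref{ES}.

\textbf{2. The second trace.} Put $\theta_b=\sum_a\ell_a|G_{ab}|^2$. Then $|Q_{ab}|\le\sqrt{\theta_a\theta_b}$ and $\theta_b\le\ell_*\kappa_b/y$. By \eqref{ward} and \eqref{compare}, the second trace contributes $\lesssim\sum_b\theta_b^2\Theta_b$ to $V$, where
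\[
\Theta_b=\E'\sum_s\chi_s\mathbf 1_{b\in T_s}\max_{a\in T_s}\kappa_a^2.
\]
We claim that $\Theta_b\prec\sigma^2\varphi^2$. Apply Jensen's inequality to $\E'$ and expand the $r$-th power of the sum. In the term indexed by $s_1,\dots,s_r$, replace $\kappa$ by its analogue for the matrix $H$ with $Y_{s_1},\dots,Y_{s_r}$ deleted. By \eqref{compare}, the two versions agree up to a factor $C_rB^2$, and the new version is independent of these slots and their copies. Hence
\[
\E\Theta_b^r\le C_r(B^C\varphi^2)^r\,\E\Big(\sum_s\chi_s\mathbf 1_{b\in T_s}\Big)^r.
\]
The last sum has independent Bernoulli terms and mean at most $4\sigma^2$, which proves the claim. Thus $\kappa_b\Theta_b\prec\varphi$, and Lemma \ref{transport} yields
\[
\sum_b\theta_b^2\Theta_b\le\frac{\ell_*}y\sum_a\ell_a\sum_b|G_{ab}|^2\kappa_b\Theta_b\prec\frac{\ell_*\varphi^2}{y^2}.
\]

\textbf{3. The two choices of $\ell$.} If $\ell=e_a$, then $\|Q\|_{\rm HS}=\|Ge_a\|^2\prec\varphi/y$, so $V\prec(\sigma y)^{-2}$. If $\ell_*\le1/k\le\sigma^{-2}$, then
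\[
\|Q\|_{\rm HS}^2\le y^{-2}\sum_a\ell_a^2\|Ge_a\|^2\prec(\sigma y)^{-3},\qquad\ell_*\varphi^2y^{-2}\le(\sigma y)^{-3}.
\]
In both cases \eqref{ES} gives the result.
\end{proof}

\section{The Self-Consistent Equation}

We now derive Pastur's equation \cite{Pa} with an error term. The expansion is in the spirit of \cite{KKP}, with slots in place of matrix entries.

\begin{lem}\label{pastur}
Let $z$ be $B$-good. Put $\omega=z+\sigma^2g$, $\beta=\im\omega$, and $M=(\tq D-\omega)^{-1}$. If $|\omega|\ge\sigma/2$ and $\beta y\ge\sigma/B$, then
\[
g-\tau M\lesssim(\sigma y)^{-3/2}.
\]
\end{lem}

\begin{proof}
Write $\varepsilon_*=(\sigma y)^{-3/2}$ and $\Gamma=GM$. Since $G-M=-M(W+\sigma^2g)G$, we must show that
\begin{equation}\label{goal}
\E\tau(W\Gamma)+\sigma^2g\,\E\tau\Gamma\lesssim\varepsilon_*.
\end{equation}

\textbf{1. Bounds on $\Gamma$.} We have $\im g\le\beta/\sigma^2$ and $(\sigma y)^{-1}\le B\beta/\sigma^2$. Lemma \ref{fluct} therefore gives $\im G_{aa}\prec\beta/\sigma^2$, that is, $\|Ge_a\|\prec\sigma^{-1}(\beta/y)^{1/2}$. By Lemma \ref{ringres},
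\begin{equation}\label{entry}
\Gamma_{ab}=-\frac{G_{ab}}\omega+(Ge_a)^T(M+\omega^{-1})e_b\prec\sigma^{-2}+\sigma^{-3/2}(\beta y)^{-1/2}\prec\sigma^{-2}.
\end{equation}
Also, by rotation invariance, $\|M\|\le1/\beta$, and $\beta\ge y$,
\begin{equation}\label{column}
\E\|\Gamma e_a\|^2=\E\|\Gamma^Te_a\|^2\le\frac{\im g}{\beta^2y}\le(\sigma y)^{-2}.
\end{equation}

\textbf{2. The expansion in one slot.} Fix $s=(i,d)$. Let $G^s$ be the resolvent of $H-Y_s$, and put $\Gamma^s=G^sM$. By \eqref{compare}, the bound \eqref{entry} also holds for $\Gamma^s$. Let $u_i$ be the uniform probability vector on the vertices far from $i$. Then $w_s$ is a combination of $e_{j_s},e_{t_s},u_i$ with coefficients of total size at most $2(\xi_s+p)$. Let $w_s',Y_s'$ be built from an independent copy of the slot.

We use the following rule. Consider a trace in which the matrices $Y_s$ or $Y_s'$ alternate with $l$ factors $G$ or $G^s$ and one factor $\Gamma^s$. Its expectation is
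\begin{equation}\label{rule}
\lesssim p\,\varphi^l\sigma^{-2}.
\end{equation}
Indeed, \eqref{ward} and \eqref{compare} bound all entries of $G$ and $G^s$ in terms of the numbers $\kappa_a$ of $H-Y_s$. These numbers and $\Gamma^s$ are independent of the slot and its copy, and the coefficients supply the factor $\E(\xi_s+p)=2p$. The terms with $l\ge3$ are negligible, since their total contribution to $\frac1n\sum_s$ is $\lesssim hp\varphi^3\sigma^{-2}\le\varphi^3\le\varepsilon_*$.

Define $\mathcal T_2(Y,G)=\Tr(YGYGM)$ and $\mathcal T_3(Y,G)=\Tr(YGYGYGM)$. With $Y=Y_s$, the resolvent identity gives
\[
\Tr(Y\Gamma)=\Tr(Y\Gamma^s)-\mathcal T_2(Y,G^s)+\mathcal T_3(Y,G^s)-\Tr(YG^sYG^sYGY\Gamma^s).
\]
The first term has mean zero, and the last is negligible. In the two middle terms we may replace $Y_s$ by $Y_s'$ without changing the expectation.

We may then replace $G^s$ by $G$ at negligible cost. For $\mathcal T_3(Y_s',G)$, substitute $G=G^s-GY_sG^s$; every extra term has $l\ge3$ in \eqref{rule}. For $\mathcal T_2(Y_s',G)$, substitute
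\[
G=G^s-G^sY_sG^s+G^sY_sGY_sG^s.
\]
The terms linear in $Y_s$ have mean zero, and the other extra terms have $l\ge3$. Hence
\begin{equation}\label{expanded}
\E\tau(W\Gamma)+\frac1n\sum_s\E\big[\mathcal T_2(Y_s',G)-\mathcal T_3(Y_s',G)\big]\lesssim\varepsilon_*.
\end{equation}

\textbf{3. The off-diagonal terms.} Fix $i$, and write $w=w'_{(i,d)}$, $G_{iw}=e_i^TGw$, and so on. For every vector $f$,
\[
\sum_d\E'|f^Tw|^2\le2p\sum_d\big(|f_{i+d}|^2+\|f\|^2/N\big)\le4\|f\|^2.
\]
Together with \eqref{ward} and \eqref{column}, this gives
\begin{equation}\label{off}
\sum_d\E|G_{iw}|^2\lesssim(\sigma y)^{-1},\qquad\sum_d\E\big(|\Gamma_{iw}|^2+|\Gamma_{wi}|^2\big)\lesssim(\sigma y)^{-2}.
\end{equation}

The trace $\mathcal T_3$ is a sum of eight products of two entries of $G$ and one entry of $\Gamma$. Each product contains the index $i$ three times and the index $w$ three times, so some factor has one index of each kind. If this factor is an entry of $G$, the product of the other two has $L^2$ norm $\lesssim\sqrt p\,\varphi\sigma^{-2}$. If it is the entry of $\Gamma$, that norm is $\lesssim\sqrt p\,\varphi^2$. By Cauchy-Schwarz, \eqref{off}, and $hp\le\sigma^2$,
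\[
\sum_d\E|\mathcal T_3|\lesssim\sigma\varphi\sigma^{-2}(\sigma y)^{-1/2}+\sigma\varphi^2(\sigma y)^{-1}\le2\varepsilon_*.
\]

Next,
\[
\mathcal T_2=G_{ww}\Gamma_{ii}+G_{ii}\Gamma_{ww}+G_{iw}(\Gamma_{iw}+\Gamma_{wi}).
\]
By \eqref{off}, the last term contributes $\lesssim\varepsilon_*$ after summing over $d$. For the first two terms we use, with $j=i+d$,
\[
\E'ww^T=pq\,e_je_j^T+p\operatorname{diag}(u_i)-p^2u_iu_i^T-pq\,(u_ie_j^T+e_ju_i^T).
\]
Since $\|u_i\|=N^{-1/2}\le2\sigma^{-2}$, the $L^2$ norm of $u_i^TGe_b$ is $\lesssim\sigma^{-2}(\sigma y)^{-1/2}$. The $L^2$ norms of $u_i^T\Gamma e_b$ and $e_b^T\Gamma u_i$ are $\lesssim\sigma^{-2}(\sigma y)^{-1}$. By averaging, the same bounds hold with $u_i$ in place of $e_b$. We also have $\|\Gamma_{ii}\|_2\le(\sigma y)^{-1}$ and $\|G_{ii}\|_2\lesssim(\sigma y)^{-1/2}$. So the two negative terms of $\E'ww^T$ contribute $\lesssim hp\sigma^{-2}\varepsilon_*\le\varepsilon_*$.

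\textbf{4. The diagonal terms.} What remains of the sum in \eqref{expanded} is
\[
\frac1n\sum_{a,b}S_{ab}\,\E[\Gamma_{aa}G_{bb}],
\]
where $S_{ab}=pq$ for close pairs, $S_{ab}=pk/N$ for far pairs, and $S_{aa}=0$. Each row of $S$ sums to $pqk+pk=\sigma^2$, and $S_{ab}/\sigma^2\le1/k$. By Lemma \ref{fluct} and \eqref{entry},
\[
\Gamma_{aa}\Big(\sum_bS_{ab}G_{bb}-\sigma^2g\Big)\prec\sigma^{-2}\sigma^2\varepsilon_*=\varepsilon_*.
\]
This proves \eqref{goal}.
\end{proof}

It remains to verify goodness. We decrease $y$ in multiplicative steps, as in the proof of the local semicircle law in \cite{BK}.

\begin{lem}\label{good}
Fix $\delta\in(0,1)$. Every $z$ with $y\ge\sigma^{-\delta}$ is $\sigma^{3\delta}$-good, with constants depending only on $\delta$.
\end{lem}

\begin{proof}
Let $\mathcal P(\eta)$ be the statement that $\im G_{aa}(z)$ has $L^r$ norm at most $C_r/\sigma$, for all $r$ and all $z$ with $y\ge\eta$. The statement $\mathcal P(\sigma)$ is trivial.

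Suppose that $\mathcal P(\eta)$ holds for some $\eta\in[1,\sigma]$, and let $L\ge1$. Since $y\im G_{aa}$ increases with $y$, we have $\|\im G_{aa}\|_r\le C_rL/\sigma$ for $y\ge\eta/L$. Insert this in \eqref{kappa} for $v\le\sigma$, and use $\|G\|\le1/v$ for $v>\sigma$. We get
\begin{equation}\label{step}
\|\kappa_a\|_r\le C_r\frac{L\log\sigma}\sigma\qquad\text{for }y\ge\max(\eta/L,1/\sigma).
\end{equation}

Let $C_0\ge1$ be an exponent valid in Lemmas \ref{fluct} and \ref{pastur}. Put $\varepsilon=\delta/(2C_0)$ and $\eta'=\max(\eta\sigma^{-\varepsilon},\sigma^\delta)$. By \eqref{step}, every $z$ with $y\ge\eta'$ is $\sigma^{2\varepsilon}$-good. If $\im g\ge1/\sigma$ at such a point, then $\beta\ge\sigma$, so Lemma \ref{pastur} applies and gives
\[
\im g\le\beta^{-1}+C\sigma^\delta(\sigma y)^{-3/2}\le C/\sigma.
\]
Thus $\im g\le C/\sigma$ in all cases. Lemma \ref{fluct} gives $\|G_{aa}-g\|_r\le C_r\sigma^\delta/(\sigma y)\le C_r/\sigma$. Hence $\mathcal P(\eta')$ holds.

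After at most $\lceil1/\varepsilon\rceil$ steps we reach $\mathcal P(\sigma^\delta)$. Now apply \eqref{step} with $L=\sigma^{2\delta}$.
\end{proof}

\section{The Cauchy Correction}

We need one fact about the target law. Let $\Psi(u,\varepsilon)=\PP(\mathbf S+\varepsilon\mathbf C\le u)$. For $\varepsilon>0$, differentiating $\Psi=\frac12+\frac1\pi\E\arctan((u-\mathbf S)/\varepsilon)$ gives
\begin{equation}\label{Psi}
\partial_u\Psi=\frac1\pi\im m_{\rm sc}(u+\ii\varepsilon),\qquad\partial_\varepsilon\Psi=\frac1\pi\re m_{\rm sc}(u+\ii\varepsilon).
\end{equation}

\begin{proof}[Proof of Theorem \ref{cauchy}]
Let $\gamma=2|\tq|/\pi$. Let $\Phi_0$ and $m$ be the distribution function and the Stieltjes transform of $\sigma\mathbf S+\gamma\mathbf C$. With $\zeta=z+\ii\gamma$, we have $m=-1/(\zeta+\sigma^2m)$ and $|m|\le1/\sigma$.

Fix $x$, and let $\delta>0$ be a small absolute constant, chosen below. The function $y\mapsto y\im m(x+\ii y)$ increases continuously from $0$ to $1$. Define $\eta$ by
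\[
\eta\im m(x+\ii\eta)=\sigma^{-1-\delta}.
\]
Then $\eta\ge\sigma^{-\delta}$. For $y\ge\eta$, we have $\im m\ge\sigma^{-1-\delta}/y$, and $z$ is $\sigma^{3\delta}$-good by Lemma \ref{good}.

\textbf{1. Stability.} For $y\ge\eta$ we claim that
\begin{equation}\label{stab}
|1-\sigma^2m^2|\ge\max\big(\sigma\im m,\tfrac12\sigma^{-1/3-\delta}\big).
\end{equation}
Both numbers $|1\pm\sigma m|$ are at least $\sigma\im m$, and one of them is at least $1$. This gives the first bound, and also the second when $y\le\sigma^{1/3}$. For $y>\sigma^{1/3}$, the second bound is clear if $\sigma|m|\le\frac12$. Otherwise it follows from
\[
(1-\sigma^2m^2)^2=\sigma^2m^2(\zeta^2/\sigma^2-4),\qquad|\zeta^2/\sigma^2-4|\ge2y/\sigma.
\]

\textbf{2. Continuity.} Suppose that $|g-m|\le\frac14\im m$ at a point with $y\ge\eta$. Then $\omega=-1/m+\sigma^2(g-m)-\ii\gamma$ satisfies $|\omega|\ge\sigma/2$, and $\beta y\ge\frac34\sigma^{1-\delta}$. So Lemmas \ref{ringres} and \ref{pastur} apply. Since $\beta\ge y\ge\sigma^{-\delta}$, they show that
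\[
\mathfrak e:=g+\frac1{\zeta+\sigma^2g}\quad\text{satisfies}\quad|\mathfrak e|\le C\sigma^{-3/2+C_1\delta}y^{-5/4},
\]
where $C_1$ is absolute. Subtracting the equation for $m$ gives
\[
(g-m)(1-\sigma^2mg)=\mathfrak e\,\big(1-\sigma^2m(g-m)\big).
\]
Here $|\sigma^2m(g-m)|\le\frac14\sigma\im m$. By \eqref{stab}, it follows that $|g-m|\le2|\mathfrak e|/|1-\sigma^2m^2|$. Choose $\delta$ with $(C_1+3)\delta\le1/6$. Then
\begin{equation}\label{local}
|g-m|\le C\sigma^{-1-2\delta}y^{-5/4}.
\end{equation}
For large $\sigma$, the right side is at most $\frac18\im m$.

As $y\to\infty$, both $yg$ and $ym$ tend to $\ii$, so the assumption $|g-m|\le\frac14\im m$ holds for large $y$. By continuity, \eqref{local} holds for all $y\ge\eta$. Now \eqref{pleijel} gives
\[
\sup_x|\E F_H(x)-\Phi_0(x)|\le C\sigma^{-1-\delta}.
\]

\textbf{3. Return to $A_n$.} By \eqref{H}, $|F_{\tilde A}(x)-F_H(x+q)|\le1/n$. By \eqref{Psi}, $|\Phi_0(x+q)-\Phi(x)|\le pk/N$. Apply \eqref{conc} at the points where $\Phi$ takes the values $1/n,\dots,(n-1)/n$, and use monotonicity between them. This gives
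\[
\E\sup_x|F_{\tilde A}(x)-\Phi(x)|\le C\Big(\sigma^{-1-\delta}+\frac{\sigma^2}n+\sqrt{\frac{\log n}n}\Big).
\]
The square root is $O(\sigma^{-3/2})$ because $n\ge\sigma^4$. Lemma \ref{coupling} and Proposition \ref{weyl} add at most $4\sigma^4/n$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{explicit}]
The bound in Theorem \ref{cauchy} is now $o(1/\sigma)$. Since $\Phi(\sigma u)=\Psi(u+q/\sigma,2q/(\pi\sigma))$, formula \eqref{Psi} and the uniform continuity of $m_{\rm sc}$ give
\[
F_{A_n}(\sigma u)=F_{\rm sc}(u)+\frac{q\psi(u)+o_\PP(1)}\sigma,\qquad\psi(u)=\rho(u)+\frac2{\pi^2}\re m_{\rm sc}(u),
\]
uniformly in $u$. We have
\[
\psi(2\sin\theta)=\frac{\cos\theta}\pi-\frac{2\sin\theta}{\pi^2}\quad\text{for }|\theta|\le\frac\pi2,\qquad|\psi(u)|\le\frac2{\pi^2}\quad\text{for }|u|\ge2.
\]
Thus $\sup|\psi|=\sqrt{\pi^2+4}/\pi^2$ and $\psi(\pm2)=\mp2/\pi^2$, which proves (1) and (2).

For $u=2\sin\theta$ and bounded $t$, the same expansion reads
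\[
\sigma\big(F_{A_n}(\sigma u+t)-\alpha\big)=t\rho(u)+q\psi(u)+o_\PP(1).
\]
The main term is strictly increasing in $t$ and vanishes at $t=-q+\frac{2q}\pi\tan\theta$. This proves (3).
\end{proof}

\section{The Critical Regime}

In this section $k\to\infty$, $k=o(n)$, and $pk\to c<\infty$, so $p\to0$. The idea is that the steps $1$ and $h$ become independent directions, and the ring can be approximated by a bipartite weighted graph on $\mathbb Z^2$.

\begin{lem}\label{limit}
The measures $\E\mu_{D+X}$ converge weakly to a symmetric probability measure $\hat\nu_c$ that depends only on $c$.
\end{lem}

\begin{proof}
Fix $\varepsilon\in(0,1)$.

\textbf{1. Truncating the ring.} The eigenvalue of $D$ at frequency $\theta\ne0$ is $\cos h\theta+\cot(\theta/2)\sin h\theta$. Choose an odd real trigonometric polynomial $P$ within $\varepsilon$ of $\cot(\theta/2)$ on $\varepsilon\le|\theta|\le\pi$. Let $D_P$ be the real symmetric circulant matrix with eigenvalues $\cos h\theta+P(\theta)\sin h\theta$. Then $D-D_P$ is the sum of a matrix of norm at most $\varepsilon$ and a matrix of rank at most $\varepsilon n+1$. The nonzero entries of $D_P$ have offsets $\pm h+l$ with $|l|\le\deg P$. For large $n$, their values depend only on $P$, the sign, and $l$.

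\textbf{2. Truncating the slots.} The number of active slots containing a given vertex is a sum of independent Bernoulli variables with mean $3ph=O(1)$. Obtain $X^L$ from $X$ by deleting every active slot that has a vertex lying in more than $L$ active slots. We may choose $L=L(c,\varepsilon)$ so that $\E\operatorname{rank}(X-X^L)\le\varepsilon n$ for large $n$. The norm of $Z=D_P+X^L$ is bounded independently of $n$. By Proposition \ref{weyl}, the L\'evy distance from $\E\mu_{D+X}$ to $\E\mu_Z$ is at most $3\varepsilon$ for large $n$.

\textbf{3. The local limit.} A \emph{sheet} is a copy of $\mathbb Z^2$ in which $(l_1,l_2)$ is joined to $(l_1\pm1,l_2+l)$ with the weight of the offset $\pm h+l$ in $D_P$. A \emph{cherry} is a path $j,i,t$ with weight $-1$ on $\{i,j\}$ and weight $1$ on $\{i,t\}$. Start from one sheet rooted at its origin. At each vertex, attach independent Poisson$(c/2)$ numbers of cherries in each of the three roles $i,j,t$. Make the other two vertices of each cherry the origins of new sheets, and repeat at every new vertex. The resulting graph is bipartite. Indeed, each sheet is bipartite by the parity of $l_1$, and the sheets and cherries are glued along a tree.

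Explore a ball of fixed radius around vertex $0$ in the graph formed by $D_P$ and the active slots. At each vertex, reveal all active slots containing it. Since $h\to\infty$ and $h=o(n)$, the map $(l_1,l_2)\mapsto l_1h+l_2$ is injective modulo $n$ on any fixed box for large $n$. So the edges of $D_P$ locally form sheets.

While boundedly many vertices have been explored, the earlier answers exclude only boundedly many choices of slots and targets. Hence the numbers of new slots in the three roles converge to independent Poisson$(c/2)$ variables. For a new slot, the differences $j_s-i$ and $t_s-i$ are independent and uniform on sets of size at least $h$, up to these exclusions. So each difference between two of its three vertices takes any given value with probability $O(1/h)$. Therefore the fixed boxes around its two new vertices meet each other, or an earlier box, with probability $O(1/h)$. The number of explored vertices is tight, so the ball converges in law to the corresponding ball of the graph above.

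For each $r$, the entry $(Z^r)_{00}$ is a bounded function of such a ball. Hence $\E\tau Z^r=\E(Z^r)_{00}$ converges, and the limit is $0$ for odd $r$. It follows that $\E\mu_Z$ converges to a symmetric measure depending only on $c,P,L$. Since $\varepsilon$ is arbitrary and the L\'evy metric is complete, the lemma follows.
\end{proof}

\begin{lem}\label{support}
The point $0$ belongs to the support of $\hat\nu_c$.
\end{lem}

\begin{proof}
Fix $L$, let $K=k+1$, and put $f=\sum_{l=0}^{L-1}(e_{lK}-e_{lK+1})$. Since $D(e_b-e_{b+1})=e_{b-h}-e_{b-h+K}$, the sum telescopes to $Df=e_{-h}-e_{LK-h}$. Hence $\|Df\|=L^{-1/2}\|f\|$ for large $n$.

The supports of $f$ and $Df$ together have at most $2L+2$ vertices. We can therefore choose at least $n/(2L+2)^2$ rotations of $f$ for which these unions are disjoint. Call a rotation \emph{untouched} if no active slot contains a vertex of its support. This event has probability bounded away from $0$, since it excludes independent events of probability at most $p\to0$ each and of total probability at most $6Lph$.

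On the span of the untouched rotations, $X$ vanishes and $D+X$ multiplies norms by $L^{-1/2}$. By the min-max principle, the expected proportion of eigenvalues of $D+X$ in $[-L^{-1/2},L^{-1/2}]$ is bounded away from $0$. This closed interval thus has positive $\hat\nu_c$-measure for every $L$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{critical}]
We have $\tilde A=D+X-I$. Let $\nu_c$ be $\hat\nu_c$ shifted by $-1$. The convergence follows from Lemma \ref{limit}, \eqref{conc}, and Lemma \ref{coupling}. Part (1) follows from Lemmas \ref{limit} and \ref{support}.

For (2), note that $\E\tau X^2\le2pk+p^2k+(pk)^2/N=O(1)$. So the expected proportion of eigenvalues of $X$ larger than $t^{3/4}$ in absolute value is $O(t^{-3/2})$. By Proposition \ref{weyl} and Lemma \ref{ring},
\[
\hat\nu_c((t,\infty))=\frac2{\pi^2\,(t+O(t^{3/4}))}+O(t^{-3/2}).
\]

For (3), if $c=0$ then $\E\operatorname{rank}X\le pkn=o(n)$, and Lemma \ref{ring}(2) applies. For (4), take $k=2\lfloor\log n\rfloor$ and $p=c/k$ in Theorem \ref{cauchy}. Then $\sigma^2\to2c$ and $q\to1$ as $n\to\infty$.
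\end{proof}

\section{The Limiting Median}

\begin{proof}[Proof of Theorem \ref{median}]
It is enough to show that every subsequence has a further subsequence along which the conclusion holds. We may thus assume that $pk\to c\in[0,\infty]$.

If $c=\infty$, apply Corollary \ref{explicit}(3) with $\theta=0$.

If $c<\infty$, then $p\to0$. By Theorem \ref{critical}(1), for every $\varepsilon>0$,
\[
\nu_c((-\infty,-1-\varepsilon])=\nu_c([-1+\varepsilon,\infty))<\tfrac12.
\]
Both sets are closed, and $\mu_{A_n}\to\nu_c$ weakly in probability. So with probability tending to $1$, each of them contains fewer than $n/2$ eigenvalues, and the median eigenvalue lies within $\varepsilon$ of $-1$. Since $p-1\to-1$, the theorem follows.
\end{proof}

\end{document}
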